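# A Converse to the Pessimism Principle for Offline Learning from Rewards or Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Pessimistic algorithms for offline policy learning satisfy bounds of the form $J(\pi)-J(\hat\pi)\le R(\pi)$, where $R(\pi)$ measures how poorly the data cover the comparator $\pi$. Their optimality is known only for particular choices of $R$. We treat every $R$, for linear rewards with Gaussian noise, any fixed design and any finite policy class. If $R$ can be attained on every subset of the class, by any algorithm, then pessimism attains it up to a universal constant. This holds in expectation and with high probability. In the second case, a constant multiple of $R$ must be a simultaneous confidence band around a reference policy, and the result extends to pairwise comparisons. The condition on subsets cannot be dropped: on one fixed class in dimension $d$, every penalty loses a factor $\Omega(d)$ to an explicit non-pessimistic rule. As applications, we determine the weighted minimax risk of offline multi-armed bandits for every weight, and find the best permutation- and sign-invariant guarantee for linear bandits, both up to constants.

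## 1 Introduction

An offline learner must choose a policy using data that cover some policies much better than others. The standard response is *pessimism*:

(a) Estimate the value of each policy.

(b) Subtract a penalty for the uncertainty of the estimate.

(c) Return the policy with the largest penalized value.

Take a linear contextual bandit. A policy $\pi$ has expected feature $x_\pi\in\mathbb R^d$ and value $J(\pi)=\langle\theta,x_\pi\rangle$, and the $n$ data points have covariance $\Sigma$. Pessimism gives bounds

$$J(\pi)-J(\hat\pi)\le R(\pi). \tag{1}$$

Write $\xi_\pi=(n\Sigma)^{-1/2}(x_\pi-v)$ for a reference vector $v$. Zhu, Jordan and Jiao (2023) obtain $R(\pi)\propto\sqrt{d+\log(1/\delta)}\,\|\xi_\pi\|_2$ from comparison data, for any fixed $v$. Li, Ma and Srebro (2022) obtain $R(\pi)\propto\sqrt{\log(d/\delta)}\,\|\xi_\pi\|_1$ from reward data, with $v=0$. Both bounds remain valid when the learner and the comparator are restricted to a subset of the policies. We call such a subset a *menu*.

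It has remained unclear in what sense pessimism is the right principle. Xiao et al. (2021) showed that worst-case risk does not separate it from greedy or optimistic selection, and that instance optimality is impossible. Positive results fix a coverage measure that pessimism is known to attain, and then prove a lower bound for that measure. As Gabbianelli, Papini and Neu (2022) observe, pessimism may therefore have no special role. We ask:

*Which guarantees $R$ can be attained by some algorithm, and does pessimism attain all of them?*

Our starting point is the analysis of Zhu, Jordan and Jiao. They bound the score of the likelihood in the geometry of $\Sigma$, and apply pessimism to the differences $x_\pi-v$. We run this argument backwards. Control of the score limits what *any* algorithm can do, and the reference vector is forced by the guarantee itself.

### 1.1 Main Results

Let $G_\pi$ be the Gaussian error of the least-squares estimate of $J(\pi)$.

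**Guarantees on every menu.** Here pessimism loses only a constant, even against an algorithm designed separately for each menu.

**Theorem 1.1 (Informal).** *Up to a universal constant factor in $R$:*

- *$R$ is attainable in expectation if and only if $\mathbb E\max_\pi\{G_\pi-R(\pi)\}\le0$.*
- *$R$ is attainable with probability $1-\delta$ if and only if, with probability at least $1-\delta$, $|G_\pi-G_{\pi_0}|\le R(\pi)$ for all $\pi$. Here $\pi_0$ minimizes $R$.*

*In both cases, a multiple of $R$ can serve as the penalty.*

**Guarantees on a single menu.** Here the answer is negative.

**Theorem 1.2 (Informal).** *There is a contextual bandit with $d$ contexts on which every pessimistic or regularized rule misses an attainable in-expectation guarantee by a factor $\Omega(d)$. For high-probability guarantees there is a gap of $\Omega(\log d)$.*

**Consequences.** For $K$ arms with counts $n_a$, the weighted minimax risk of Xiao et al. is of order $\sqrt{\log(Kn_{\max}/n_{\min})}$ for every count vector. For linear bandits, a sorted-$\ell_1$ penalty improves on both bounds quoted above. It is optimal at every comparator among guarantees invariant under signed permutations.

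### 1.2 Related Work

**Pessimism and its optimality.** Jin, Yang and Wang (2021), Rashidinejad et al. (2021) and Zanette, Wainwright and Brunskill (2021) prove single-policy guarantees, with lower bounds on specially constructed instances. Cheng et al. (2022) use pessimism relative to a baseline. The closest works are Xiao et al. (2021), who treat one weighted criterion, and Li, Ma and Srebro (2022), who treat $\ell_q$ coverage classes. Both establish optimality up to logarithmic factors. Our converse covers every guarantee and every design, without such factors.

Andrews and Chen (2025) show that decisions based on confidence sets are essentially complete among procedures that report a certified bound on their loss. A reported bound can be inverted into a confidence set. An algorithm satisfying (1) reports no such bound.

**Comparator-dependent regret.** Koolen (2013) and Lattimore (2015) describe Pareto frontiers of online regret. Our criterion in expectation resembles the offset complexities of Foster, Rakhlin and Sridharan (2015). In full-information online learning, pure noise already forces regret. Offline, it makes all policies equally good, so necessity requires another argument.

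**Techniques.** Gaussian width appears in pure exploration in Katz-Samuels et al. (2020), and in lower bounds for non-adaptive designs in Maiti, Xu and Jamieson (2026). We do not claim the case of constant $R$ as new. Our integration by parts is the device behind the van Trees inequality (Gill and Levit, 1995). The sorted-$\ell_1$ noise bound follows Bellec, Lecué and Tsybakov (2018). The single-menu example was suggested by the gap between an operator and its symmetric part in McIntosh (1972).

## 2 Preliminaries

**Notations.** The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\Phi$ for the standard normal distribution function. The vector $g$ is standard Gaussian, and $w(U)=\mathbb E\max_{u\in U}\langle g,u\rangle$. Throughout, $0<\delta\le1/5$.

### 2.1 Policies and Sampling Model

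Let $\Pi$ be a finite class of policies with known, distinct vectors $x_\pi\in\mathbb R^d$ and values $J(\pi)=\langle\theta,x_\pi\rangle$. In a contextual bandit, $x_\pi=\mathbb E_s\,\phi(s,\pi(s))$. In an MDP with known transitions, $x_\pi$ is the expected sum of features along a trajectory.

The design $z_1,\dots,z_n\in\mathbb R^d$ is fixed, and $\Sigma=\frac1n\sum_iz_iz_i^\top$. The unknown $\theta$ lies in a set $\Theta$. The responses are independent and follow one of two models.

- **Rewards.** $y_i\sim\mathcal N(\langle\theta,z_i\rangle,1)$, and $\Theta=\mathbb R^d$.
- **Comparisons.** $y_i\sim\mathrm{Bernoulli}(\mathrm{sigmoid}\langle\theta,z_i\rangle)$, where $z_i$ is the feature difference of two actions or trajectories. This is the Bradley–Terry–Luce model.

We assume that $\Sigma$ is invertible. This includes the singular case in which all differences $x_\pi-x_{\pi'}$ lie in the range of $\Sigma$: subtract one $x_\pi$ from all the vectors and restrict to that range.

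Put $G_x=\langle g,(n\Sigma)^{-1/2}x\rangle$ and $G_\pi=G_{x_\pi}$. In the reward model, the errors $\langle\hat\theta-\theta,x_\pi\rangle$ of the maximum likelihood estimator (MLE) have the joint law of the $G_\pi$.

### 2.2 Attainable Guarantees

A *rule* for a nonempty menu $M\subseteq\Pi$ maps the data and a random seed to a mixture $\hat\pi$ of policies in $M$. The value of a mixture is the average of its values. A *guarantee* is any function $R:\Pi\to[0,\infty)$.

**Definition 2.1.** A guarantee $R$ is *attainable in expectation* if every menu $M$ has a rule with
$$\mathbb E_\theta[J(\pi^\star)-J(\hat\pi)]\le R(\pi^\star)$$
for every $\theta\in\Theta$ under which $M$ has a unique best policy $\pi^\star$. It is *$\delta$-attainable* if every menu $M$ has a rule with
$$\mathbb P_\theta\big(J(\pi)-J(\hat\pi)\le R(\pi)\big)\ge1-\delta\qquad\text{for all }\theta\in\Theta,\ \pi\in M.$$

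**Definition 2.2.** A function $b:\Pi\to[0,\infty)$ is an *envelope* if $\mathbb E\max_\pi\{G_\pi-b(\pi)\}\le0$. It is a *$\delta$-band around $v\in\mathbb R^d$* if
$$\mathbb P\big(|G_\pi-G_v|\le b(\pi)\text{ for all }\pi\big)\ge1-\delta.$$

### 2.3 Organization

Section 3 treats rewards and Section 4 treats comparisons. Section 5 applies the results to earlier optimality criteria. Appendix A contains the remaining proofs.

## 3 Learning from Rewards

### 3.1 Algorithm: Pessimism with a General Penalty

> **Algorithm 1.**
> **Input:** a menu $M$, the MLE $\hat\theta$, and a penalty $b$.
> **Return:** $\hat\pi\in\arg\max_{\pi\in M}\{\langle\hat\theta,x_\pi\rangle-b(\pi)\}$.

The following lemma is the usual analysis of pessimism.

**Lemma 3.1.** *Fix any menu $M$ and any $\theta$. If $b$ is an envelope, Algorithm 1 satisfies $\mathbb E[J(\pi)-J(\hat\pi)]\le b(\pi)$ for all $\pi\in M$. If $b$ is a $\delta$-band, then with probability at least $1-\delta$, $J(\pi)-J(\hat\pi)\le2b(\pi)$ for all $\pi\in M$.*

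*Proof.* Put $\Delta=\hat\theta-\theta$. The definition of $\hat\pi$ gives, for any $v$,
$$J(\pi)-J(\hat\pi)\le b(\pi)-\langle\Delta,x_\pi-v\rangle+\max_{\pi'\in\Pi}\{\langle\Delta,x_{\pi'}-v\rangle-b(\pi')\}. \tag{2}$$
For the first claim, take expectations with $v=0$. For the second, use the event defining the band. ∎

### 3.2 Converse Theorems

**Theorem 3.2.** *If $R$ is attainable in expectation, then $80R$ is an envelope. Hence, on every menu, Algorithm 1 with $b=80R$ satisfies*
$$\mathbb E_\theta[J(\pi)-J(\hat\pi)]\le80R(\pi)\qquad\text{for all }\theta\text{ and all }\pi\in M.$$

**Theorem 3.3.** *Let $R$ be $\delta$-attainable, and let $\pi_0$ minimize $R$. Then $CR$ is a $\delta$-band around $x_{\pi_0}$. Hence, on every menu, Algorithm 1 with $b=CR$ attains $2CR$ with probability at least $1-\delta$.*

The proofs are in Appendices A.2 and A.3. We have not optimized the constants.

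**Remark 3.4 (The reference vector).** Theorem 3.3 identifies the reference vector of Zhu, Jordan and Jiao: it can always be taken to be the feature of the best-protected policy. One cannot protect two distant policies at once. Applied to a pair, the theorem gives
$$\max\{R(\pi),R(\pi')\}\ge c\sqrt{\log(1/\delta)}\,\|x_\pi-x_{\pi'}\|_{(n\Sigma)^{-1}}.$$

**Remark 3.5 (The main difficulty).** The values of $R$ may span arbitrarily many scales, and a union bound over scales would make $C$ in Theorem 3.3 depend on their number. We handle all scales together with a random menu. A known shift of $\theta$ handicaps every policy on the menu by at least a fixed multiple of its $R$-value. A weak hidden signal then lets one policy overcome the handicap, but the learner cannot find any policy that does.

### 3.3 Failure of Pessimism on a Single Menu

Call a rule *penalized* if it maximizes $\langle\hat\theta,x\rangle-b(x)$ over the convex hull of the $x_\pi$. Here $b$ takes values in $\mathbb R\cup\{+\infty\}$ and may depend on anything known to the learner except the responses. This covers count-based bonuses, KL and $\chi^2$ regularization, and maximin rules over confidence sets $\hat\theta+\mathcal C$ with any fixed shape and reference. Some restriction is needed, since every rule maximizes an objective with a response-dependent penalty.

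For a set $\Pi_0\subseteq\Pi$ of comparators, let $\mathrm{Reg}=\max_{\pi\in\Pi_0}J(\pi)-J(\hat\pi)$. In the next theorem the only menu is $\Pi$, which consists of $\Pi_0$ and all deterministic policies.

**Theorem 3.6.**

*(a) For every $d$, there are a two-action bandit with $d$ contexts, a pair $\Pi_0$ of stochastic policies, and $r>0$ with the following property. Some rule has $\mathbb E\,\mathrm{Reg}\le r$ for all $\theta$, while every penalized rule has $\mathbb E\,\mathrm{Reg}\ge rd/32$ for some $\theta$.*

*(b) For every $k$, there are a two-action bandit with $k\lceil1296\cdot16^k/\delta\rceil$ contexts, a finite $\Pi_0$, and $r>0$ with the following property. Some rule has $\mathbb P(\mathrm{Reg}\le r)\ge1-\delta$ for all $\theta$, while no penalized rule achieves this with a threshold below $rk/128$.*

The proof is in Appendix A.4. A penalized rule is the gradient of a convex function. On average, the effect of context $j$'s data on the decision in context $i$ therefore equals the reverse effect. Our rule passes information in one direction only.

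## 4 Extension to Pairwise Comparisons

Fix $B\ge1$ and let $\Theta=\{\theta:\max_i|\langle\theta,z_i\rangle|\le B\}$. Put
$$\gamma=\frac1{2+e^{B+1}+e^{-B-1}},\qquad \ell=\max_i\|z_i\|_{(n\Sigma)^{-1}}.$$
Let $\hat\theta$ be the unconstrained MLE, defined arbitrarily if it does not exist.

**Theorem 4.1.** *Suppose that $\ell\,(d+\log(1/\delta))\le c\gamma^2$. Let $R$ be $\delta$-attainable in the comparison model, and let $\pi_0$ minimize $R$. Then $CR$ is a $\delta$-band around $x_{\pi_0}$. For every menu $M$ and every $\theta\in\Theta$, Algorithm 1 with $b=CR/\gamma$ satisfies, with probability at least $1-\delta$,*
$$J(\pi)-J(\hat\pi)\le2CR(\pi)/\gamma\qquad\text{for all }\pi\in M.$$

The proof is in Appendix A.5. For balanced designs, where $\ell^2\asymp d/n$, the condition holds once $n\ge Cd(d+\log(1/\delta))^2/\gamma^4$. It does not involve $\Pi$ or $R$.

## 5 Connection with Existing Optimality Criteria

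We return to the reward model. The proofs for this section are in Appendix A.6.

### 5.1 Weighted Minimax Risk

Consider $K\ge2$ arms with unrelated means $\theta_a$, where arm $a$ is observed $n_a\ge1$ times. For positive weights $W$, define
$$\mathcal V(W)=\inf_{\text{rules}}\ \sup_\theta\frac{\mathbb E_\theta[\theta_{a^\star}-\theta_{\hat a}]}{W(a^\star)},$$
where $\theta$ ranges over instances with a unique best arm $a^\star$. This definition involves only the full menu.

**Corollary 5.1.** *Let $t(W)=\inf\{t\ge0:\mathbb E\max_a(g_a/\sqrt{n_a}-tW(a))\le0\}$. Then*
$$t(W)/80\le\mathcal V(W)\le t(W).$$
*For the weight $W(a)=n_a^{-1/2}$ of Xiao et al., $\mathcal V(W)\asymp\sqrt{\log(Kn_{\max}/n_{\min})}$.*

### 5.2 The Choice of Confidence Set

The $\ell_\infty$ confidence set of Li, Ma and Srebro comes from a union bound over an orthonormal basis. Replacing the basis by an arbitrary list of directions accounts for every attainable guarantee. For a finite list $E=(e_1,e_2,\dots)$ of unit vectors, put
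$$\|\xi\|_{E,\delta}=\inf\Big\{\sum_k|\alpha_k|\sqrt{\log(k/\delta)}:\ \xi=\sum_k\alpha_ke_k\Big\}.$$

**Corollary 5.2.** *For every $v$ and every $E$ that spans the $\xi_\pi$, the guarantee $4\|\xi_\pi\|_{E,\delta}$ is $\delta$-attainable. Conversely, for every $\delta$-attainable $R$, there are $v$ and $E$ with $\|\xi_\pi\|_{E,\delta}\le CR(\pi)$ for all $\pi$.*

Now fix $v$. Call a function of $\xi\in\mathbb R^d$ *universal* if it gives a $\delta$-attainable guarantee for every finite policy class. Let $\xi_{(1)}\ge\dots\ge\xi_{(d)}$ be the sorted absolute coordinates of $\xi$, and define
$$R_\sharp(\xi)=\sum_{j=1}^d\xi_{(j)}\sqrt{\log(2d/j)}+\|\xi\|\sqrt{\log(1/\delta)}.$$

**Corollary 5.3.** *The function $CR_\sharp$ is universal, and is attained by Algorithm 1. Every universal $R$ that is invariant under signed permutations satisfies $R(\xi)\ge cR_\sharp(\xi)$ for every $\xi$.*

**Remark 5.4 (Comparison with known bounds).** We have $R_\sharp(\xi)\le2\|\xi\|_1\sqrt{\log(d/\delta)}$ and $R_\sharp(\xi)\le C\|\xi\|\sqrt{d+\log(1/\delta)}$. When all coordinates have equal size, $R_\sharp(\xi)\asymp\|\xi\|_1(1+\sqrt{\log(1/\delta)/d})$. Thus one rule adapts to all $\ell_q$ coverage classes without the logarithmic loss in Li, Ma and Srebro.

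## 6 Conclusion

Up to constants, pessimism attains every guarantee that can be attained on all menus. On a single menu it can lose a factor linear in the dimension. Several questions remain.

1. Theorem 3.2 assumes a bound only against the best policy, while Theorem 3.3 assumes one against every comparator. What is the high-probability characterization under the weaker assumption?
2. Is there a simple family of rules that attains every guarantee on a single menu?
3. Does a converse hold with unknown transitions, or with parameter constraints that are informative at the given sample size?

## Appendix A: Remaining Proofs

### A.1 Auxiliary Lemmas

We use standard Gaussian facts (Boucheron, Lugosi and Massart, 2013). If $F$ is $\sigma$-Lipschitz, then
$$\mathrm{Var}\,F(g)\le\sigma^2,\qquad \mathbb E e^{t(F(g)-\mathbb EF(g))}\le e^{t^2\sigma^2/2}. \tag{3}$$
For $t\ge0$,
$$\tfrac14e^{-t^2}\le\Phi(-t)\le\tfrac12e^{-t^2/2}. \tag{4}$$
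The lower bound follows by applying Cauchy–Schwarz to $\frac12=\mathbb E[\mathbf 1\{g_1\ge t\}e^{tg_1-t^2/2}]$. Put $q=\Phi^{-1}(1-\delta)$. Then $q\ge0.84$, and (4) gives $c\sqrt{\log(1/\delta)}\le q\le\sqrt{2\log(1/\delta)}$.

**Lemma A.1.** *Let $U$ be finite, $\sigma=\max_U\|u\|$ and $Z=\max_U|\langle g,u\rangle|$. The $(1-\delta)$-quantile of $Z$ is $\asymp\mathbb EZ+\sigma\sqrt{\log(1/\delta)}$.*

*Proof.* The upper bound follows from (3). The quantile is at least $\sigma q$, by considering the longest $u$. It is also at least the median of $Z$, which is at least $\mathbb EZ-\sigma$ by the variance bound. ∎

**Normalization.** Let $\kappa=\sqrt{\pi/2}$. Set $A=(n\Sigma)^{1/2}$ for rewards and $A=\kappa(n\Sigma)^{1/2}$ for comparisons. In A.1–A.3, we replace $\theta,x_\pi,z_i$ by $A\theta,A^{-1}x_\pi,A^{-1}z_i$. Values are unchanged. The variable $G_\pi$ becomes $\langle g,x_\pi\rangle$ for rewards and $\kappa\langle g,x_\pi\rangle$ for comparisons.

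In both models, the score is
$$S_\theta=\nabla_\theta\log p_\theta(y)=\sum_i(y_i-\mathbb E_\theta y_i)z_i.$$
For every $\theta$ and every convex $F$,
$$\mathbb E_\theta F(S_\theta)\le\mathbb EF(g). \tag{5}$$
For rewards this is an equality. For comparisons, each coefficient is centered and lies in $[-1,1]$, so it is dominated in convex order by a uniform sign. A uniform sign has the law of $\mathbb E[\kappa g_1\mid\operatorname{sign}g_1]$, so it is dominated by $\kappa g_1$. Replacing the independent coefficients one at a time gives (5).

**Lemma A.2.** *Let $T\in[0,1]$ be a statistic and $p(\theta)=\mathbb E_\theta T$. Then $p(\theta')\ge\Phi(\Phi^{-1}(p(\theta))-\|\theta-\theta'\|)$.*

*Proof.* The laws are mutually absolutely continuous, so we may assume $0<p<1$ everywhere. For a unit vector $e$ and $t=-\Phi^{-1}(p)$, inequality (5) gives
$$\partial_ep=\mathbb E[T\langle S_\theta,e\rangle]\le tp+\mathbb E(\langle S_\theta,e\rangle-t)_+\le tp+\mathbb E(g_1-t)_+=\Phi'(t).$$
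Hence $\Phi^{-1}\circ p$ is 1-Lipschitz. ∎

**Lemma A.3.** *Fix $\theta_0$ and $\tau>0$. Draw $\theta=\theta_0+\tau g$, and then draw the data. Let $\hat u$ be a function of the data and a seed, with values in the convex hull of a finite set $U$. Then $\mathbb E\langle g,\hat u\rangle\le\tau w(U)$. If $0\in U$ and $\max_U\|u\|\le\sigma$, then for all $a>0$,*
$$\mathbb P(\langle g,\hat u\rangle\ge a)\le\sigma^2/a^2+\tau w(U)/a.$$

*Proof.* Put $X=\langle g,\hat u\rangle$, and let $\psi$ be bounded and Lipschitz. Fix the seed and the value $y$ of the data, so that $\hat u$ is constant. Apply Gaussian integration by parts in the direction $\hat u$ to $g\mapsto\psi(X)\,p_{\theta_0+\tau g}(y)$. Integrating over $y$ and the seed gives
$$\mathbb E[X\psi(X)]=\mathbb E[\|\hat u\|^2\psi'(X)]+\tau\,\mathbb E[\psi(X)\langle S_\theta,\hat u\rangle].$$
By (5), $\mathbb E\max_U\langle S_\theta,u\rangle\le w(U)$. Taking $\psi=1$ proves the first claim.

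For the second, take $\psi(t)=\min\{t_+/a,1\}$. Then $\psi(X)\hat u$ lies in the convex hull of $U$, so the right side is at most $\sigma^2/a+\tau w(U)$. The left side is at least $a\,\mathbb P(X\ge a)$. ∎

### A.2 Proof of Theorem 3.2

The case $|\Pi|=1$ is trivial. Otherwise let $\pi_0$ minimize $R$, and put $v=x_{\pi_0}$ and $r=R(\pi_0)$.

**The width of a menu.** For a menu $M$, write $w(M)=w(\{x_\pi:\pi\in M\})$. Draw $\theta=g/2$. The best policy is almost surely unique, and its expected value is $w(M)/2$. By Lemma A.3, any rule has expected value at most $w(M)/4$. Therefore
$$w(M)\le4\max_MR. \tag{6}$$

**Distance to the reference.** Fix $\pi\ne\pi_0$. Write $D=\|x_\pi-v\|$ and $R=R(\pi)$. Applying (6) to the menu $\{\pi_0,\pi\}$ gives $D/\sqrt{2\pi}\le4R$, so $D^2\le101R^2$.

On this menu, let $p(\theta)$ be the expected weight that the rule puts on $\pi$. Take $\theta_\pm=\pm2R(x_\pi-v)/D^2$. Under either parameter, the two values differ by $2R$. The guarantee gives $p(\theta_+)\ge1/2$ and $2R\,p(\theta_-)\le r$. By Lemma A.2 and (4),
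$$r\ge2R\,\Phi(-4R/D)\ge\tfrac12R\,e^{-16R^2/D^2}.$$
In particular $r>0$, and
$$\log(2R/r)\le16R^2/D^2+\log4\le160R^2/D^2. \tag{7}$$

**Summing over scales.** For $j\ge1$, define
$$M_j=\{\pi:2^{j-1}r\le R(\pi)<2^jr\},\qquad Z_j=\max_{\pi\in M_j\cup\{\pi_0\}}\langle g,x_\pi-v\rangle.$$
By (6), $\mathbb EZ_j\le4\cdot2^jr$. By (7), $Z_j$ is $D_j$-Lipschitz with $D_j^2=300\cdot4^jr^2/j$. With $t_j=30\cdot2^jr$, inequality (3) gives
$$\mathbb E(Z_j-34\cdot2^jr)_+\le\int_{t_j}^\infty e^{-t^2/(2D_j^2)}dt\le\frac{D_j^2}{t_j}e^{-t_j^2/(2D_j^2)}\le10r\,(2e^{-3/2})^j.$$
These bounds sum to less than $9r$. For $\pi\in M_j$ we have $34\cdot2^jr\le68R(\pi)$. Hence
$$\mathbb E\max_\pi\{\langle g,x_\pi-v\rangle-68R(\pi)\}\le9r.$$
Since $R\ge r$ and $\mathbb E\langle g,v\rangle=0$, the function $77R$ is an envelope, and so is $80R$. Lemma 3.1 completes the proof. ∎

### A.3 Proof of Theorem 3.3

We prove the band property in both models. We use only that $\Theta$ contains the centered ball of radius $d+\log(1/\delta)$ in normalized coordinates. Put $v=x_{\pi_0}$.

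**Distance to the reference.** Fix $\pi\ne\pi_0$, and put $D=\|x_\pi-v\|$. Suppose that $R(\pi)<qD/4$, so that also $R(\pi_0)<qD/4$.

On the menu $\{\pi_0,\pi\}$, let $p(\theta)$ be the probability that the rule puts weight greater than $1/2$ on $\pi$. Take $\theta_\pm=\pm q(x_\pi-v)/(2D)$, which lie in $\Theta$. The two values differ by $qD/2$, so the guarantee forces $p(\theta_+)\ge1-\delta$ and $p(\theta_-)\le\delta$. But Lemma A.2 gives $p(\theta_-)\ge\Phi(q-q)=1/2$, a contradiction. Therefore
$$u_\pi:=\frac{x_\pi-v}{R(\pi)}\quad\text{satisfies}\quad\|u_\pi\|\le4/q<5. \tag{8}$$

**Vectors of comparable length.** Fix $0<\sigma\le5$, and define
$$P=\{\pi\ne\pi_0:\sigma/2<\|u_\pi\|\le\sigma\},\qquad w=w\big(\{0\}\cup\{u_\pi:\pi\in P\}\big).$$
We claim that $w\le4000$. Suppose otherwise. Set $\tau=10^{-3}$ and $\lambda=\tau w/(8\sigma)$. For independent standard Gaussian vectors $g,g'$, take
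$$\theta=\tau g-\lambda g',\qquad M=\{\pi_0\}\cup\{\pi\in P:\langle g',u_\pi\rangle\ge\sigma/4\},$$
and run the rule for $M$.

*The rule rarely beats $\pi_0$.* Its output satisfies $x_{\hat\pi}-v=\alpha\hat u$, where $\alpha\ge0$ and $\hat u$ is a convex combination of the $u_\pi$ with $\pi\in M\setminus\{\pi_0\}$. If all the weight is on $\pi_0$, set $\alpha=0$ and $\hat u=0$. The menu depends only on $g'$, so Lemma A.3 applies conditionally on $g'$ and gives
$$\mathbb P(\langle g,\hat u\rangle\ge w/32)\le1024\sigma^2/w^2+32\tau<0.04.$$
Outside this event, either $\alpha=0$ or $\langle\theta,\hat u\rangle<\tau w/32-\lambda\sigma/4=0$. Thus $J(\hat\pi)\le J(\pi_0)$ with probability at least $0.96$.

*Some comparator often beats $\pi_0$ by more than its guarantee.* Let $\bar\pi$ maximize $\langle g,u_\pi\rangle$ over $P$, and put $\bar u=u_{\bar\pi}$. Consider three events.

- The event $\langle g,\bar u\rangle\ge w/2$ fails with probability at most $4\sigma^2/w^2<0.01$, by (3) and Chebyshev's inequality.
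- The event $\sigma/4\le\langle g',\bar u\rangle\le2\sigma$ has probability at least $\Phi(2)-\Phi(1/2)>0.28$, since $\bar u$ is independent of $g'$.
- The event $\|\theta\|\le d$ fails with probability at most $(\tau^2+\lambda^2)/d<0.01$, by Markov's inequality and $w\le\sigma\sqrt d$.

On their intersection, $\theta\in\Theta$, $\bar\pi\in M$, and
$$\langle\theta,\bar u\rangle\ge\tau w/2-2\sigma\lambda=\tau w/4>1.$$
The last inequality says that $J(\bar\pi)-J(\pi_0)>R(\bar\pi)$.

Consequently, with probability at least $0.28-0.01-0.01-0.04=0.22$,
$$\theta\in\Theta,\qquad\bar\pi\in M,\qquad J(\bar\pi)-J(\hat\pi)>R(\bar\pi).$$
Given $(g,g')$, the parameter, menu and comparator are all fixed. So the guarantee bounds this probability by $\delta\le0.2$. This contradiction proves the claim.

**Combining the lengths.** For $j\ge0$, let $Z_j$ be the maximum of $\langle g,u\rangle$ over zero and the class with $\sigma=5\cdot2^{-j}$. By the claim and (3),
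$$\mathbb E\max_jZ_j\le4000+\sum_j\mathbb E|Z_j-\mathbb EZ_j|\le4010.$$
By symmetry, $\mathbb E\max_{\pi\ne\pi_0}|\langle g,u_\pi\rangle|\le8020$. By (8), $\|u_\pi\|\sqrt{\log(1/\delta)}\le C$. Lemma A.1 now shows that $CR$ is a $\delta$-band around $v$. For rewards, Lemma 3.1 completes the proof. ∎

### A.4 Proof of Theorem 3.6

**The instance.** Context $i\in\{1,\dots,d\}$ has probability proportional to $4^i$. Its two actions have mean rewards $\pm\theta_i$, and we observe $y_i=\theta_i+g_i$ once. Thus $\hat\theta=y$. After multiplying all values by a constant, the stochastic policies form the box $\prod_i[-4^i,4^i]$. The comparators are $\pm x^\circ/4$, where $x_i^\circ=2^i$.

**A good rule.** Put $\epsilon_i=\operatorname{sign}y_i$ and
$$\hat x_i=\frac{2^i}8\Big(5\cdot2^i\epsilon_i+2\sum_{j<i}2^j\epsilon_j\Big).$$
Then $\frac384^i\le\epsilon_i\hat x_i\le\frac784^i$, so $\hat x$ lies in the box.

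Let $f(t)=2\Phi(t)-1$, so that $\mathbb E\epsilon_i=f(\theta_i)$. For $t\ge0$, inequality (4) gives
$$0\le t-\kappa f(t)=\int_0^t(1-e^{-s^2/2})\,ds\le t(1-e^{-t^2/2})\le tf(t).$$
Since $f$ is odd, $|t-\kappa f(t)|\le tf(t)$ for all $t$. Define
$$a_i=2^if(\theta_i),\qquad h_i=a_i+2\sum_{j<i}a_j,\qquad a=\sum_ia_i,\qquad Q=\sum_i4^i\theta_if(\theta_i).$$
We have $\sum_ia_ih_i=a^2$ and $|h_i|\le3\cdot2^i$. Therefore
$$8\,\mathbb E\langle\theta,\hat x\rangle=4Q+\sum_i2^i\theta_ih_i\ge4Q+\kappa a^2-3Q.$$
Also $|\langle\theta,x^\circ\rangle|\le\kappa|a|+Q/2$. Combining these bounds,
$$\mathbb E\,\mathrm{Reg}\le\kappa(2|a|-a^2)/8\le\kappa/8<1/6.$$

**Penalized rules.** If the penalty is random, condition on it. The output $\hat x(y)$ is a subgradient of the convex Lipschitz function $\Psi(y)=\max_x\{\langle y,x\rangle-b(x)\}$, so it equals $\nabla\Psi(y)$ almost everywhere. Hence
$$m(\theta):=\mathbb E\hat x(\theta+g)=\nabla_\theta\,\mathbb E\Psi(\theta+g)$$
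is smooth and has a symmetric Jacobian. Moreover, $|\partial_jm_i|=|\mathbb E[\hat x_ig_j]|\le4^i$. By symmetry, $|\partial_jm_i|\le4^{\min(i,j)}$ everywhere.

Let $\theta^\circ_i=2^{-i}$. At every point,
$$\sum_{i,j}\theta^\circ_i\theta^\circ_j\,\partial_jm_i\le\sum_{i,j}2^{-|i-j|}\le3d.$$
Integrating from $-t\theta^\circ$ to $t\theta^\circ$ gives
$$\tfrac12\big[\langle t\theta^\circ,m(t\theta^\circ)\rangle+\langle-t\theta^\circ,m(-t\theta^\circ)\rangle\big]\le3dt^2. \tag{9}$$
At both parameters, the better comparator has value $td/4$. With $t=1/24$, the average expected regret is at least $d/192$. This proves (a) with $r=1/6$.

**High probability: the good rule.** Take $N=\lceil1296\cdot16^k/\delta\rceil$ copies of the instance with $k$ contexts. Each copy has its own parameters, and a comparator chooses $\pm x^\circ/4$ in each copy. Apply the good rule to each copy, so that the regrets add and are independent.

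For one copy, put $L=\sum_i4^i|\theta_i|$. If $L\le6\cdot4^k$, its regret has mean at most $1/6$ and absolute value at most $L$.

Now suppose $L>6\cdot4^k$. The comparator's value is at most $L/8$, and a wrong sign $\epsilon_i$ implies $|\theta_i|\le|g_i|$. So the regret is at most
$$\tfrac18L-\tfrac38L+\tfrac54\sum_i4^i|g_i|.$$
This variable has negative mean and variance at most $2\cdot16^k$.

In both cases, the regret is bounded by a variable with mean at most $1/6$ and variance at most $36\cdot16^k$. Chebyshev's inequality gives $\mathbb P(\mathrm{Reg}>N/3)\le1296\cdot16^k/N\le\delta$.

**High probability: penalized rules.** Give each copy the parameter $\pm t\theta^\circ$, with independent uniform signs. Using the same noise and seed, put
$$V=\langle\theta,\hat x(\theta+g)\rangle,\qquad V'=\langle-\theta,\hat x(-\theta+g)\rangle.$$
Apply (9) to one copy at a time, holding the other signs fixed. This gives $\mathbb E(V+V')\le6kt^2N$. Monotonicity of subgradients gives $V+V'\ge0$.

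Suppose the rule has regret at most $r'$ with probability at least $1-\delta$, for every $\theta$. Then $V+V'\ge2(tkN/4-r')$ with probability at least $1-2\delta\ge1/2$. It follows that $tkN/4-r'\le6kt^2N$. Taking $t=1/48$ gives $r'\ge kN/384$. This proves (b) with $r=N/3$. ∎

### A.5 Proof of Theorem 4.1

If $\|\theta\|_{n\Sigma}\le d+\log(1/\delta)$, then $|\langle\theta,z_i\rangle|\le1\le B$ for all $i$. So A.3 applies, and a constant multiple of $R$ is a $\delta$-band around $v=x_{\pi_0}$.

Now normalize so that $\sum_iz_iz_i^\top=I$. Then $\|z_i\|\le\ell$, and the score $S$ is dominated in convex order by $\kappa g$. By Lemma A.1, the vectors $u_\pi=(x_\pi-v)/R(\pi)$, for $\pi\ne\pi_0$, satisfy
$$\mathbb E\max_\pi|\langle g,u_\pi\rangle|+\max_\pi\|u_\pi\|\sqrt{\log(1/\delta)}\le C. \tag{10}$$

**Bounding the score.** Let $H\succeq\gamma I$ be the Hessian of the negative log likelihood at $\theta$. It does not depend on the responses. Since $H^{-2}\preceq\gamma^{-2}I$, the vector $H^{-1}S$ is dominated in convex order by $\kappa g/\gamma$.

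The exponential of a seminorm is convex, so the Chernoff bounds from (3) transfer to $S$ and $H^{-1}S$. Using (10), with probability at least $1-\delta$,
$$\|S\|\le\beta:=C\sqrt{d+\log(1/\delta)},\qquad\max_\pi|\langle H^{-1}S,u_\pi\rangle|\le C/\gamma.$$

**Bounding the estimation error.** The loss is $\gamma$-strongly convex on the ball of radius $1/\ell$ around $\theta$. For small enough $c$ we have $\ell\beta<\gamma/2$, so the loss on the boundary exceeds the loss at $\theta$. By convexity, the MLE exists and lies inside the ball.

Put $\Delta=\hat\theta-\theta$. Then $S=\bar H\Delta$, where $\bar H\succeq\gamma I$ is the average Hessian on the segment from $\theta$ to $\hat\theta$. Hence $\|\Delta\|\le\beta/\gamma$. Since $|\mathrm{sigmoid}''|\le1$, we have $\|\bar H-H\|_{\rm op}\le\ell\|\Delta\|$. Therefore
$$\|\Delta-H^{-1}S\|\le\ell\beta^2/\gamma^3\le1/\gamma.$$
With (10), this gives $|\langle\Delta,x_\pi-v\rangle|\le CR(\pi)/\gamma$ for all $\pi$. Inequality (2) completes the proof. ∎

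### A.6 Proofs for Section 5

**Proof of Corollary 5.1.** The upper bound $\mathcal V(W)\le t(W)$ is Lemma 3.1.

For the lower bound, suppose a rule attains $R=tW$ on the full menu. Given a menu $M$, simulate the other arms with mean $-L$, run the rule, and move any weight on those arms to a fixed arm of $M$. The new rule attains $R$ whenever all means in $M$ exceed $-L$.

After averaging over the seed, these rules are bounded functions of the data. Along a sequence $L\to\infty$, they have a weak-* limit in $L^\infty$, which is again a rule. Expected regrets converge for each $\theta$, so the limit attains $R$ on $M$. Theorem 3.2 now gives $t(W)\le80t$.

Next take $W(a)=\sigma_a=n_a^{-1/2}$, ordered so that $\sigma_1\le\dots\le\sigma_K$. We have
$$\mathbb E\max_a\sigma_a(g_a-t)\le-\frac{t\sigma_1}2+\sum_a\sigma_a\mathbb E(g_a-t/2)_+\le-\frac{t\sigma_1}2+K\sigma_Ke^{-t^2/8}.$$
This is nonpositive at $t^2=8\log(Kn_{\max}/n_{\min})$.

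Conversely, suppose $tW$ is an envelope. Choose $a\ge2$ as any function of $g_2,\dots,g_K$. Bound the maximum from below by its $a$-th term if $g_a>t$, and by its first term otherwise. This gives
$$\mathbb E[\sigma_a(g_a-t)_+]\le t\sigma_1.$$
Taking $a=K$ yields $t\ge(\sigma_K/\sigma_1)\Phi(-t-1)$, so $t^2\ge c(1+\log(\sigma_K/\sigma_1))$ by (4). Taking $a$ to maximize $g_a$ yields $2t\ge\mathbb E\max_{a\ge2}g_a\ge c\sqrt{\log(K-1)}$. Together these give the stated order. ∎

**Proof of Corollary 5.2.** By (4), the inequalities $|\langle g,e_k\rangle|\le2\sqrt{\log(k/\delta)}$ hold for all $k$, except with probability at most $\sum_k\delta^2/k^2\le\delta$. Thus $2\|\xi_\pi\|_{E,\delta}$ is a $\delta$-band, and Lemma 3.1 applies.

For the converse, take $v=x_{\pi_0}$ and $U=\{0\}\cup\{u_\pi\}$ from A.3. We use the majorizing measure theorem (Talagrand, 2021, Chapter 2). It provides sets $U_m\subseteq U$ with $|U_m|\le2^{2^m}$, equal to $U$ for large $m$, such that
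$$\sum_{m\ge0}2^{m/2}\operatorname{dist}(u,U_m)\le Cw(U)\qquad\text{for all }u\in U.$$

Let $m_0$ be the least integer with $2^{m_0}\ge\log(1/\delta)$. Form $E$ by listing the directions of the nonzero points of $U_{m_0}$. Then list those of $U_m-U_{m-1}$ for $m=m_0+1,m_0+2,\dots$, until $U_m=U$. A direction at level $m$ has index $k\le2^{2^{m+2}}$, so $\log(k/\delta)\le5\cdot2^m$.

Write $u$ as a telescoping sum of its nearest points in $U_{m_0},U_{m_0+1},\dots$. This gives
$$\|u\|_{E,\delta}\le C\Big(\sqrt{\log(1/\delta)}\max_{u'\in U}\|u'\|+w(U)\Big)\le C.$$
Multiplying by $R(\pi)$ proves the claim. ∎

**Proof of Corollary 5.3.** Put $T=d^{-1}\sum_ie^{g_i^2/4}$, so that $T\ge1$ and $\mathbb ET=\sqrt2$. Since $je^{g_{(j)}^2/4}\le dT$,
$$\max_j\frac{g_{(j)}^2}{\log(2d/j)}\le4+6\log T.$$
Rearrangement and Jensen's inequality give $\mathbb E\sup_{\xi\ne0}|\langle g,\xi\rangle|/R_\sharp(\xi)\le3$. Also $\|\xi\|\sqrt{\log(1/\delta)}\le R_\sharp(\xi)$. Lemmas A.1 and 3.1 prove the first claim.

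For the second, take as policy class the orbit $O$ of $\xi$ under signed permutations. The guarantee is constant on $O$. Since $O=-O$, Theorem 3.3 implies that $\max_{u\in O}|\langle g,u\rangle|\le CR(\xi)$ with probability at least $1-\delta$. Lemma A.1 then gives
$$\sum_j\xi_{(j)}\mathbb Eg_{(j)}+\|\xi\|\sqrt{\log(1/\delta)}\le CR(\xi).$$
For each $k\le d$, take the largest absolute coordinate of $g$ in each of $k$ disjoint blocks of size $\lfloor d/k\rfloor$. This shows that
$$\sum_{j\le k}\mathbb Eg_{(j)}\ge ck\sqrt{\log(2d/k)}.$$
Jensen's inequality and $k!\ge(k/e)^k$ give $\sum_{j\le k}\sqrt{\log(2d/j)}\le k\sqrt{\log(2ed/k)}$. Since $\xi_{(j)}$ is nonincreasing, summation by parts yields
$$\sum_j\xi_{(j)}\mathbb Eg_{(j)}\ge c\sum_j\xi_{(j)}\sqrt{\log(2d/j)}.$$
Hence $R(\xi)\ge cR_\sharp(\xi)$. ∎
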